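# Short Proofs for the Private Detection of Sparse Mixtures

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of Zhang's theorem on the differentially private higher criticism test, with a necessary correction. The assumptions are unchanged: a standard normal null, a uniform limit for the rescaled log-likelihood ratio, and privacy parameters with $\epsilon^2\log\log n/\log(1.25/\delta)\to\infty$. Working directly on the grid that defines the test, we bound the type I error by Doob's inequality and the type II error by Chebyshev's inequality. No limit theorem for empirical processes and no optimality theorem for the nonprivate test is used. The correction concerns the direction of the signal. We show that the detection boundary of the original, one-sided test is determined by the right tail alone, and that its two-sided version covers the whole detectable region with the same noise. We also give brief proofs of Zhang's two nonasymptotic bounds, with the original constants.**

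## I. Introduction

Many screening problems ask whether a few observations in a large sample depart from a known distribution. When each observation belongs to a person, the answer should also reveal little about any single record. Zhang [1] studied this problem under $(\epsilon,\delta)$-differential privacy. That paper gives a bound for all private tests, a bound for a noisy clamped likelihood ratio test based on [2], and an adaptive test based on higher criticism. We take the consistency of the adaptive test, [1, Theorem 3], as its main result.

Without privacy, the detection boundary for Gaussian mixtures goes back to Ingster [3]. Donoho and Jin [4] showed that higher criticism attains it, and Cai and Wu [5] extended both results to general signals. Analyses of this kind, such as [4] and [6], take the null behavior of the statistic from the limit theory of the standardized empirical process [7]–[9]. The argument in [1] adds a further layer: it compares a statistic defined on a grid with the continuous one and then quotes [5] under both hypotheses.

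This paper makes three contributions. First, we prove the main theorem from two elementary lemmas about binomial counts, without the comparison, the results of [5], or the limit theory. The grid is what makes this easy. Under the null, every count has variance at least $1/2$, so one exponential bound covers both the center and the ends of the grid. Under the alternative, the first grid point collects all very large signals, so moderate and large signals are handled together. Second, we correct the statement. The statistic in [1] is one-sided while the one in [5] is two-sided, and the printed theorem fails for some signals in the left tail. We prove it for every model for which it is true, and we prove it for all models in its scope once absolute values are inserted in the statistic. Third, we prove the other two theorems of [1] in a few lines each.

The tools are classical. Applying a martingale inequality on geometric blocks is the usual route to an iterated logarithm bound [9]. The closest treatment we know is that of Dümbgen and Wellner [10], who use blocks on the logit scale for a Kullback–Leibler statistic. Proving power by Chebyshev's inequality at a single threshold follows [4]–[6]. The coupling in our converse is that of Donoho and Kipnis [11].

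Section II fixes notation. Section III states the nonasymptotic bounds, Section IV treats the higher criticism test, and Section V concludes. The lemmas are proved where they are stated, and the remaining proofs are in the Appendix. Theorems are numbered as in [1].

## II. Preliminaries

### A. The Sparse Mixture Model

Let $p$ and $g_n$ be densities, and put $\lambda=n^{-\beta}$ with $\beta>1/2$ and $n\ge2$. From i.i.d. observations $X_1,\dots,X_n$ we test

$$\mathcal H_0:X_k\sim p\qquad\text{against}\qquad\mathcal H_1^{(n)}:X_k\sim q=(1-\lambda)p+\lambda g_n.$$

We write $\mathbf P_0,\mathbf E_0$ and $\mathbf P_1,\mathbf E_1$ under the two hypotheses, and set

$$H_n^2(\beta)=\int(\sqrt p-\sqrt q)^2=2-2\int\sqrt{pq}.$$

The standard normal density and upper tail are denoted by $\varphi$ and $\bar\Phi$. We use Doob's inequality in the following form: a nonnegative submartingale satisfies $\mathbf P(\max_{i\le m}S_i\ge t)\le\mathbf ES_m/t$ for $t>0$.

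### B. Private Tests

Two databases in $\mathbb R^n$ are neighbors if they differ in at most one coordinate. A randomized test $T$, where $T=1$ means rejection, is $(\epsilon,\delta)$-differentially private (DP) if

$$\mathbf P(T(\mathbf x)=j)\le e^\epsilon\,\mathbf P(T(\mathbf x')=j)+\delta$$

for $j\in\{0,1\}$ and all neighbors $\mathbf x,\mathbf x'$.

Suppose that a statistic changes by at most $\Delta$ between neighbors and that $0<\epsilon,\delta<1$. Adding independent $N(0,2\Delta^2\log(1.25/\delta)/\epsilon^2)$ noise and thresholding then gives an $(\epsilon,\delta)$-DP test [12, Theorem A.1]. This fact explains the noise levels below, but none of our error bounds uses it.

## III. Nonasymptotic Bounds for Private Tests

The first result limits the performance of every private test.

**Theorem 1** ([1]). *Let $\epsilon>0$ and $\delta\ge0$. Every $(\epsilon,\delta)$-DP test $T$ satisfies*

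$$|\mathbf P_0(T=1)+\mathbf P_1(T=0)-1|\le\frac{e^{n\epsilon}-1}{e^{n\epsilon}+1}\Big(1+\frac{2\delta}{e^\epsilon-1}\Big)\sqrt{\min(2,nH_n^2(\beta))}.$$

Our proof adds two privacy inequalities, which replaces the case analysis and optimization in [1]. The underlying ideas are group privacy [12] and the contraction of total variation by a private mechanism [13], [14].

For the second result, let $L_\tau$ be the sum over $k$ of $\log(q(X_k)/p(X_k))$, with each term projected onto $[-\tau,\tau]$. The test $\psi$ rejects when $L_\tau+W\ge0$, where $W\sim N(0,8\tau^2\log(1.25/\delta)/\epsilon^2)$ is independent of the data.

**Theorem 2** ([1]). *Let $\epsilon>0$, $0<\delta\le1$ and $\tau\ge-\log(1-\lambda)$. With $C=\exp(\tau^2\log(1.25/\delta)/\epsilon^2)$,*

$$\mathbf P_0(\psi=1)\le C\Big(1-\frac{H_n^2(\beta)}2\Big)^n,\qquad\mathbf P_1(\psi=0)\le C\Big(1-\frac{H_n^2(\beta)}2+\lambda e^{-\tau/2}\Big)^n.$$

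## IV. The Private Higher Criticism Test

From now on $p=\varphi$. Let $U_k=\bar\Phi(X_k)$ be the $p$-values, and for $1\le i\le n-1$ put

$$N_i=\#\{k:U_k\le i/n\},\qquad\sigma_i^2=i(1-i/n),\qquad Z_i=\frac{N_i-i}{\sigma_i}.$$

The statistic of [1] and its two-sided version are

$$\mathrm{HC}_n=\max_iZ_i,\qquad\mathrm{HC}_n^\pm=\max_i|Z_i|.$$

The tests $T$ and $T^\pm$ reject when $\mathrm{HC}_n+Y\ge c$ and $\mathrm{HC}_n^\pm+Y\ge c$, respectively, where

$$Y\sim N\Big(0,\frac{2n\log(1.25/\delta)}{(n-1)\epsilon^2}\Big)$$

is independent of the data. Changing one record moves each $Z_i$, and hence each maximum, by at most $\sqrt{n/(n-1)}$. The privacy guarantee of Section II-B therefore applies to both tests.

As in [1] and [5], we assume that for some measurable $\alpha:\mathbb R\to\mathbb R$,

$$\alpha_n(u):=\frac1{\log n}\log\frac{g_n(u\sqrt{2\log n})}{\varphi(u\sqrt{2\log n})}\longrightarrow\alpha(u)\quad\text{uniformly in }u\in\mathbb R.\tag{1}$$

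By the definition of $\alpha_n$, if $X\sim g_n$ then $X/\sqrt{2\log n}$ has density

$$\sqrt{(\log n)/\pi}\;n^{\alpha_n(u)-u^2}.\tag{2}$$

Let $F(u)=\alpha(u)-u^2+(u^2\wedge1)/2$, and define

$$\beta^*=\frac12+\Big(0\vee\operatorname*{ess\,sup}_{u\in\mathbb R}F(u)\Big),\qquad\beta_+^*=\frac12+\Big(0\vee\operatorname*{ess\,sup}_{u\ge0}F(u)\Big).$$

Here $\beta^*$ is the detection boundary of [5], and $\beta_+^*$ is its counterpart for the right tail.

**Theorem 3.** *Assume (1). Let $c=\sqrt{a\log\log n}$ for a fixed $a>2$, and let $\epsilon=\epsilon_n>0$ and $\delta=\delta_n\in(0,1]$ satisfy*

$$\frac{\epsilon^2\log\log n}{\log(1.25/\delta)}\to\infty.\tag{3}$$

*(i) If $1/2<\beta<\beta_+^*$, both error probabilities of $T$ tend to $0$.*

*(ii) If $1/2<\beta<\beta^*$, both error probabilities of $T^\pm$ tend to $0$.*

The statement in [1] is (i) with $a=3$ and with $\beta^*$ in place of $\beta_+^*$. The two boundaries agree if $\alpha(u)\ge\alpha(-u)$ for $u\ge0$, as is the case for Gaussian signals with positive mean. Proposition 1 below shows that the printed statement is false whenever they differ.

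Theorem 3 rests on one lemma for each hypothesis.

**Lemma 1.** *For every $a>2$, $\mathbf P_0(\mathrm{HC}_n^\pm\ge\sqrt{a\log\log n})\to0$.*

*Proof.* Fix $h\in(0,1)$ so small that $b=(1-h)/2$ satisfies $abe^{-2h}>1$. Put $y=e^{-h}\sqrt{a\log\log n}$, so that $e^{-by^2}=o(1/\log n)$.

The $U_k$ are independent and uniform. Each $Z_m$ is therefore a sum of $n$ independent centered terms with variance $1/n$ and absolute value at most $1/\sigma_m$. Since $e^z\le1+z+(1+h)z^2/2$ for $|z|\le h$,

$$\mathbf E_0e^{\pm\theta Z_m}\le e^{(1+h)\theta^2/2}\qquad\text{for }0\le\theta\le h\sigma_m.\tag{4}$$

Given $N_1,\dots,N_i$, each of the $n-N_i$ values above $i/n$ also exceeds $(i+1)/n$ with probability $(n-i-1)/(n-i)$. Hence $M_i=1-(n-N_i)/(n-i)$ is a martingale. Moreover,

$$Z_i=w_iM_i,\qquad w_i=\sqrt{n(n-i)/i}\in[1,n].$$

Group the indices by the value of $\lfloor h^{-1}\log w_i\rfloor$. This gives at most $1+h^{-1}\log n$ blocks. If a block $B$ has largest index $m$, then $|Z_i|\le e^hw_m|M_i|$ for $i\in B$. Take $\theta=\min(y,h\sigma_m)$ and apply Doob's inequality to the two submartingales $\exp(\pm\theta w_mM_i)$, $i\le m$. By (4),

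$$\mathbf P_0\Big(\max_{i\in B}|Z_i|\ge e^hy\Big)\le2e^{(1+h)\theta^2/2-\theta y}\le2e^{-b\theta y}\le2e^{-by^2}+2e^{-bhy\sigma_m}.$$

Different blocks have different $m$, and $\sigma_m^2\ge\min(m,n-m)/2$. Summing over the blocks gives

$$\mathbf P_0(\mathrm{HC}_n^\pm\ge e^hy)\le2(1+h^{-1}\log n)e^{-by^2}+4\sum_{k\ge1}e^{-bhy\sqrt{k/2}}.$$

The first term tends to $0$ by the choice of $h$. The second does so by dominated convergence, since $y\to\infty$. □

**Lemma 2.** *If (1) holds and $1/2<\beta<\beta_+^*$, then $\mathbf P_1(\mathrm{HC}_n\ge n^\eta)\to1$ for some $\eta>0$.*

*Proof.* Choose $\eta>0$ so that $\{u\ge0:F(u)>\beta-1/2+2\eta\}$ has positive measure. Cover $[0,1]$ by finitely many intervals $[s,s+2\eta]$ with $s\in[0,1]$. For one such $s$, the set has a subset $A$ of positive measure on which $s\le u^2\wedge1\le s+2\eta$. Thus, on $A$,

$$u^2\ge s\qquad\text{and}\qquad\alpha(u)-u^2>\kappa:=\beta-\frac{1+s}2+\eta.$$

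We use the single index $i=\lceil n^{1-s}/2\rceil$, which satisfies $1\le i\le\min(n^{1-s},n-1)$. Let $\gamma$ be the probability that an observation from $g_n$ has $p$-value at most $i/n$. The bound $\bar\Phi(x)\le e^{-x^2/2}/2$ for $x\ge0$ gives $\bar\Phi(u\sqrt{2\log n})\le n^{-s}/2\le i/n$ for $u\in A$. By (2) and Fatou's lemma,

$$n^{-\kappa}\gamma\ge\sqrt{(\log n)/\pi}\int_An^{\alpha_n(u)-u^2-\kappa}\,du\to\infty.$$

So for large $n$ we have $n\lambda\gamma\ge3n^{(1-s)/2+\eta}\ge3n^\eta\sqrt i$. Also $\lambda i\le\sqrt i$, because $\beta>1/2$. Hence

$$d:=\mathbf E_1N_i-i=n\lambda\gamma-\lambda i\ge2n^\eta\sqrt i.$$

The count $N_i$ is binomial, so its variance is at most its mean $i+d$. Since $\sigma_i\le\sqrt i$, Chebyshev's inequality gives

$$\mathbf P_1(Z_i<n^\eta)\le\mathbf P_1(N_i-i<d/2)\le\frac{4(i+d)}{d^2}\le3n^{-\eta}.\qquad\square$$

The next result is not needed for Theorem 3. It shows that the boundary in part (i) cannot be improved.

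**Proposition 1.** *Under the assumptions of Theorem 3, if $\beta>\beta_+^*$, the type II error probability of $T$ tends to $1$.*

For example, let $g_n$ be the density of $N(-\sqrt{2\log n},1)$. Then (1) holds with $\alpha(u)=-2u-1$, which gives $\beta^*=1$ and $\beta_+^*=1/2$. The one-sided test thus fails for every $\beta\in(1/2,1)$, whereas $T^\pm$ succeeds.

*Remark.* The proof in [1] bounds the gap between $\mathrm{HC}_n$ and the supremum over all thresholds $t\in(0,1)$ by $\sqrt{n/(n-1)}$. That bound does not hold in general. If every $p$-value equals $3/(2n)$, the two statistics are asymptotic to $n/\sqrt2$ and $n/\sqrt{3/2}$. Lemma 2 makes the comparison unnecessary.

## V. Conclusion

For a standard normal null satisfying (1), and under the privacy condition (3), the consistency of private higher criticism follows from two elementary facts. Under the null, the statistic stays below $\sqrt{a\log\log n}$ with probability tending to one, for every $a>2$. Under the alternative, a single standardized count grows like a power of $n$. This gives consistency for $1/2<\beta<\beta_+^*$ with the one-sided test and for $1/2<\beta<\beta^*$ with the two-sided test. We have not addressed the behavior exactly on these boundaries, or the optimal boundary when $\epsilon$ decays polynomially in $n$.

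## Appendix

*Proof of Theorem 1.* Let $f(\mathbf x)$ be the probability of rejection on the database $\mathbf x$, and put $v=\delta/(e^\epsilon-1)$ and $K=e^{n\epsilon}$. Privacy says that $f+v$ and $1-f+v$ change by a factor of at most $e^\epsilon$ between neighbors. Any two databases $\mathbf x,\mathbf y$ are joined by $n$ such steps, so

$$f(\mathbf x)+v\le K(f(\mathbf y)+v),\qquad1-f(\mathbf y)+v\le K(1-f(\mathbf x)+v).$$

Adding these inequalities and rearranging gives

$$f(\mathbf x)-f(\mathbf y)\le D:=\frac{K-1}{K+1}(1+2v).$$

Thus $|f-f_0|\le D/2$ for some constant $f_0$. Let $P$ and $Q$ be the joint densities under the two hypotheses. By Cauchy–Schwarz, the quantity to be bounded is

$$\Big|\int(f-f_0)(P-Q)\Big|\le\frac D2\,\|\sqrt P+\sqrt Q\|_2\,\|\sqrt P-\sqrt Q\|_2\le D\,\|\sqrt P-\sqrt Q\|_2.$$

Finally, $\|\sqrt P-\sqrt Q\|_2^2=2-2(1-H_n^2(\beta)/2)^n\le\min(2,nH_n^2(\beta))$. □

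*Proof of Theorem 2.* Since $q/p\ge1-\lambda\ge e^{-\tau}$, we have $e^{L_\tau}=\prod_kr(X_k)$ with $r=\min(q/p,e^\tau)$. Also $\mathbf Ee^{\pm W/2}=C$. Markov's inequality for $e^{\pm(L_\tau+W)/2}$ gives

$$\mathbf P_0(\psi=1)\le C\Big(\int p\sqrt r\Big)^n,\qquad\mathbf P_1(\psi=0)\le C\Big(\int\frac q{\sqrt r}\Big)^n.$$

It remains to integrate the pointwise bounds

$$p\sqrt r\le\sqrt{pq},\qquad q/\sqrt r\le\sqrt{pq}+\lambda e^{-\tau/2}g_n.$$

The first is immediate, as is the second where $r=q/p$. Elsewhere $q>p$ and $q/\sqrt r=e^{-\tau/2}q\le p+\lambda e^{-\tau/2}g_n$, which suffices because $p\le\sqrt{pq}$. □

*Proof of Theorem 3.* By (3), $Y/c\to0$ in probability. Choose $\rho\in(0,1)$ with $\rho^2a>2$. By Lemma 1, the type I error probability of either test is at most

$$\mathbf P_0(\mathrm{HC}_n^\pm\ge\rho c)+\mathbf P(Y\ge(1-\rho)c)\to0.$$

If $1/2<\beta<\beta_+^*$, then by Lemma 2 the type II error probability of either test is at most

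$$\mathbf P_1(\mathrm{HC}_n<2c)+\mathbf P(Y<-c)\to0.$$

This proves (i), and it proves (ii) when $\beta_+^*=\beta^*$. Otherwise, replace each $X_k$ by $-X_k$. Almost surely this turns $Z_i$ into $-Z_{n-i}$, so $T^\pm$ is unchanged. It also turns $F(u)$ into $F(-u)$, so the reflected model has $\beta_+^*=\beta^*$, and (ii) follows. □

*Proof of Proposition 1.* Generate the alternative from uniform $p$-values by replacing each one, independently with probability $\lambda$, by an independent copy of $V=\bar\Phi(X)$, where $X\sim g_n$. Replacing $U$ by $V$ increases $N_i$ only if $V\le i/n<U$. Since $\sigma_i^{-2}=1/i+1/(n-i)$, it increases every $Z_i$ by at most

$$(1\vee nV)^{-1/2}+(n(1-U))^{-1/2}.$$

Let $R$ be the sum of these quantities over all replacements. With $\rho$ as in the preceding proof,

$$\mathbf P_1(T=1)\le\mathbf P_0(\mathrm{HC}_n\ge\rho c)+\mathbf P(R+Y\ge(1-\rho)c).$$

It therefore suffices to show that

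$$\mathbf ER=n\lambda\,\mathbf E(1\vee nV)^{-1/2}+2\lambda\sqrt n\to0.$$

If $X<0$, then $V>1/2$. If $X=u\sqrt{2\log n}$ with $u\ge0$, then $(1\vee nV)^{-1/2}\le n^{((u^2\wedge1)-1)/2+o(1)}$ uniformly in $u$. This is trivial for $u\ge1$, and for $u\le1$ it follows from $\bar\Phi(x)\ge\varphi(x+1)$. By (1) and (2),

$$\mathbf ER\le n^{1/2-\beta+o(1)}\Big(1+\int_0^\infty n^{F(u)}\,du\Big).$$

Fix $n_0\ge2$ with $|\alpha-\alpha_{n_0}|\le1$. Then $F(u)\le\alpha_{n_0}(u)-u^2+3/2$, so $n_0^F$ is integrable by (2). Since $F\le\beta_+^*-1/2$ almost everywhere on $[0,\infty)$, for $n\ge n_0$ we get

$$\int_0^\infty n^{F(u)}\,du\le(n/n_0)^{\beta_+^*-1/2}\int_0^\infty n_0^{F(u)}\,du=O(n^{\beta_+^*-1/2}).$$

Hence $\mathbf ER\le n^{\beta_+^*-\beta+o(1)}\to0$. □
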